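\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}/\mathrm{poly}}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Serial Depth of Diffusion Models:\\ Limits of Distillation at the Loss Floor}
\author{Claude}
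\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model generates by evaluating one network many times, and distillation tries to replace these evaluations by a single pass through a student network. Query lower bounds do not say whether this is always possible, because a student is trained with full access to its teacher. We show that a diffusion model arbitrarily close to its loss floor can carry out any sequential computation. For every $\delta>0$, any autoregressive model on $d^{1/2-\delta}$ bits can be encoded in a distribution on $\{\pm1\}^d$ whose denoiser, up to any inverse-polynomial excess loss, is a polynomial-size network with $O(\log d)$ layers and one call to the next-bit rule. The exponent $1/2$ is optimal, and the same distribution works for Gaussian, masked and uniform corruption.
It follows that all such shallow diffusion models can be distilled into generators of polynomial size and polylogarithmic depth if and only if $\PP\subseteq\NC$. If iterating a function cannot be parallelized, some teachers require students that are $d^{1/2-\delta}$ times deeper. Relative to a random permutation this gap holds without any assumption, even after unlimited training. The encoding is a recursive linear code that keeps the bits a polar code leaves unpolarized and releases them in a prescribed order as the noise decreases.
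\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models \cite{Ho,Song} produce a sample by evaluating a denoising network many times in succession. Progressive distillation \cite{Salimans}, consistency models \cite{Consistency} and distribution matching \cite{DMD} train a student to generate in one or a few passes what the teacher generates in many. Their success raises a basic question. Is the iteration ever necessary, or can every well-trained diffusion model be replaced by a generator about as deep as its denoiser?

The words \emph{well trained} have a precise meaning. Raju and Zhang \cite{RZ} split the denoising loss into a model-dependent excess and an irreducible floor. They identify the floor with the information that flows through the corruption process, and they examine what this flow implies for training and sampling. A model at the floor cannot be programmed freely, since it must return the posterior mean of one distribution at every noise level. It has been argued that this constraint leaves diffusion models no more serial power than their backbone \cite{Liu,Serial}.

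When the denoiser is a black box, the cost of sampling is well understood. About $\sqrt d$ evaluations are necessary \cite{XP} and sufficient \cite{CCC,WZ} in dimension $d$, and Kou and Wang \cite{KW} showed that about $d^{1/3}$ rounds remain necessary when evaluations run in parallel. These lower bounds do not answer our question. They charge the sampler for discovering hidden structure, which a student may learn during training. Their hard instances are also exponentially large random codebooks, for which no small denoising network is known.

Our main result is that a shallow denoiser near the floor can drive an arbitrary sequential computation. For every $\delta>0$ and every autoregressive model on $d^{1/2-\delta}$ bits, we construct a distribution on $\{\pm1\}^d$ whose samples encode samples of that model. It has a polynomial-size denoiser with
\begin{equation}\label{eq:intro_main}
\text{excess loss}\le d^{-C},\qquad
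\text{depth}\le\text{depth of the next-bit rule}+O(\log d),
\end{equation}
where $C$ is any constant. No such construction can have an exponent above $1/2$. Taking the autoregressive model to be the gate-by-gate evaluation of a circuit gives
\begin{equation}\label{eq:intro_equiv}
\text{every shallow teacher has a shallow student}\iff\PP\subseteq\NC .
\end{equation}
The right-hand side says that every polynomial-time computation can be done in polylogarithmic depth, which is widely believed to be false. The student in Eq.~\eqref{eq:intro_equiv} is any network of polynomial size, however it was obtained.

The construction works by controlling the flow of information. We encode the successive bits of the computation so that, at each noise level, the noisy sample determines all bits before some position and is nearly independent of all bits after it. The denoiser can then read the past, compute one new bit and ignore the future. Two things make this difficult. Nearly $\sqrt d$ such transitions must fit into $d$ coordinates, and the posterior must remain computable in small depth, even in the middle of a transition.

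Section~\ref{sec:setting} states the embedding theorem behind Eq.~\eqref{eq:intro_main}. Section~\ref{sec:code} constructs the code and analyzes its information flow. Section~\ref{sec:denoiser} builds the denoiser and proves the theorem. Section~\ref{sec:consequences} derives Eq.~\eqref{eq:intro_equiv} and its quantitative forms, and Section~\ref{sec:discussion} discusses earlier work and limitations.

\section{From Autoregressive Models to Denoisers at the Floor}
\label{sec:setting}

This section fixes
\begin{enumerate*}[label=(\roman*)]
\item the loss,
\item the model of computation, and
\item the statement of the main theorem.
\end{enumerate*}

\subsection{The floor and the excess}

Let $\vy$ have a law $\mu$ on $\{\pm1\}^d$. At signal-to-noise ratio $\lambda\ge0$, Gaussian corruption produces $\vx=\sqrt\lambda\,\vy+\vz$ with $\vz\sim\mathcal N(0,\mathbf I)$. Write $\bar\vy_\lambda(\vx)=\E[\vy\mid\vx]$ and $\mathrm{MMSE}(\lambda)=\E\|\vy-\bar\vy_\lambda\|^2$. The loss of a denoiser $\hat\vy_\lambda$ splits as
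\begin{equation}\label{eq:split}
\frac12\int_0^\infty\E\|\hat\vy_\lambda-\vy\|^2\,d\lambda
=\underbrace{\frac12\int_0^\infty\mathrm{MMSE}(\lambda)\,d\lambda}_{\text{floor}}
+\underbrace{\frac12\int_0^\infty\E\|\hat\vy_\lambda-\bar\vy_\lambda\|^2\,d\lambda}_{\text{excess}} .
\end{equation}
The floor is the entropy of $\mu$ \cite{GSV,RZ}. We also consider \emph{masking}, which erases each coordinate independently with a given probability, and \emph{uniform corruption}, which flips each coordinate independently with a given probability.

\subsection{Networks and depth}
\label{subsec:networks}

A \emph{network} is a feedforward circuit of threshold gates whose integer weights are polynomially bounded in its size. Its \emph{size} is the number of gates and its \emph{depth} is the number of layers. Real inputs and outputs are represented by finitely many binary digits. We use the standard fact that the following operations have networks of polynomial size and constant depth \cite{CSV,HAB}: parities, lookups in tables of polynomial size, sums of polynomially many integers, and products, quotients and comparisons of two integers.

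The class $\NC$ consists of the problems solved by circuits of polynomial size and polylogarithmic depth, with no uniformity requirement. It is the same for threshold gates and for Boolean gates of fan-in two.

A \emph{next-bit rule} on $r$ bits is a function $f(j,w_{<j})\in[0,1]$, for $1\le j\le r$, whose values have at most $d$ binary digits. It defines the autoregressive law $\nu_f$ on $\{0,1\}^r$ by $\nu_f(w_j=1\mid w_{<j})=f(j,w_{<j})$. A rule with values in $\{0,1\}$ is \emph{deterministic}, and it describes a computation with $r$ steps. We identify $\F_2$ with $\{\pm1\}$ through $a\mapsto(-1)^a$.

\subsection{The embedding theorem}

\begin{theorem}[Sequential computation at the loss floor]\label{thm:main}
Fix $\delta\in(0,1/2)$ and $C\ge3$. Let $d$ be sufficiently large and $r=\lfloor d^{1/2-\delta}\rfloor$. There are laws $\mu_w$ on $\{\pm1\}^d$, indexed by $w\in\{0,1\}^r$ and uniform on cosets of one linear code, and two networks of size $d^{O(1)}$ and depth $O(\log d)$, with the following properties.
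\begin{enumerate}[label=(\roman*)]
\item The \emph{readout} returns $w$ on every input within Euclidean distance $d^{1/2-\delta}$ of the support of $\mu_w$.
\item The \emph{denoiser} $(\lambda,\vx)\mapsto\hat\vy_\lambda(\vx)$ contains one gate that calls a next-bit rule. For every rule $f$, under the data law $\mu_f=\sum_w\nu_f(w)\mu_w$ it satisfies
\begin{equation}\label{eq:accuracy}
\E\|\hat\vy_\lambda-\bar\vy_\lambda\|^2\le d^{-C}\qquad\text{for every }\lambda\ge0,
\end{equation}
and its excess loss is at most $d^{-C}$.
\end{enumerate}
The same laws have denoisers of this form for masking and for uniform corruption, satisfying Eq.~\eqref{eq:accuracy} at every noise level. The implied constants depend only on $\delta$ and $C$.
\end{theorem}

Neither the laws $\mu_w$ nor the networks depend on $f$. The rule may therefore take a prompt as a further input, and the guarantee then holds for every prompt.

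\section{The Information Flow of a Recursive Code}
\label{sec:code}

A random code of length $m$ passes from hiding its message to revealing it over a noise window of width about $m^{-1/2}$. Giving each of $r$ bits its own code and its own window therefore costs about $r^3$ coordinates. This is wasteful, because such a code can carry about $\sqrt m$ bits without widening its window. We feed these $\sqrt m$ bits into $\sqrt m$ further codes with staggered rates, which subdivide the window, and then repeat. Each stage multiplies the dimension by $m$ and the number of windows by nearly $\sqrt m$.

We first describe one code, then the recursion, and then the order in which the bits are released. From here on, entropies are in bits.

\subsection{A single code}

Fix a large integer $s$ and put
\begin{equation}\label{eq:parameters}
m=8s^2\lceil\log_2s\rceil^2,\qquad
\Delta=\Big\lceil\frac m{1000}\Big\rceil,\qquad
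\eta=\frac1{16s},\qquad
n_k=m\Big(\frac34-\frac k{2s}\Big)\quad(1\le k\le s).
\end{equation}
We take $s$ larger than an absolute constant, and large enough in terms of $\delta$ that
\begin{equation}\label{eq:large}
17s\le\eta m,\qquad s\ge m^{(1-\delta)/2},\qquad\Delta\ge\max\{s,m^{1-\delta}\}.
\end{equation}
None of these parameters depends on $d$.

For $A\in\F_2^{m\times m}$, let $A^{[n]}$ consist of its first $n$ rows. Call $A$ \emph{admissible} if it is invertible and every nonzero vector in the kernel of $A^{[m/8]}$ or in the row space of $A^{[7m/8]}$ has Hamming weight greater than $4\Delta$.

For a bit string $X$ whose length $|X|$ is determined by $Y$, define its entropy deficiency
\[
\dfc(X\mid Y)=\E|X|-H(X\mid Y).
\]
It is nonnegative, obeys the chain rule, and increases under further conditioning.

\begin{lemma}[Decoding and hiding]\label{lem:kernel}
Let $(c_l,o_l)_{l\le m}$ be i.i.d.\ finitely valued pairs with $c_l\in\F_2$, and let $H=H(c_1\mid o_1)$. Let $A$ be an independent, uniformly random admissible matrix. For $m/8\le n\le7m/8$ put
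\[
\err=H(c\mid A^{[n]}c,o,A),\qquad\leak=\dfc(A^{[n]}c\mid o,A).
\]
\begin{enumerate}[label=(\alph*)]
\item If $H\le n/m-\eta$, then $\err\le s^{-4}$. If $H\ge n/m+\eta$, then $\leak\le s^{-4}$.
\item If $H\le s^{-2}$, then $\err\le H^\Delta$. If $1-H\le s^{-2}$, then $\leak\le(1-H)^\Delta$.
\end{enumerate}
\end{lemma}

These are standard coding estimates. Appendix~\ref{app:kernel} proves them and shows that admissible matrices exist.

\subsection{The recursion}
\label{subsec:recursion}

We may assume that $d=m^h$. For other $d$ we use the largest power of $m$ below $d$ and append constant coordinates; the exponents below leave room for the constant factor this costs.

Place the coordinates at the leaves of a complete $m$-ary tree of height $h$. A node $v$ at height $t$ carries $s^t$ bits $u_v(1),\dots,u_v(s^t)$, each a linear function of the coordinates below $v$. A leaf carries its own coordinate.

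Let $v$ have height $t+1$ and children $v_1,\dots,v_m$. For each $j\le s^t$, collect the $j$th bits of the children into
\[
c_j=\big(u_{v_1}(j),\dots,u_{v_m}(j)\big).
\]
Independently for every $v$ and $j$, draw a uniformly random admissible matrix $A_j$ and an independent uniform offset $J_j\in\{1,\dots,16s\}$. Let $k(j)\in\{1,\dots,s\}$ be congruent to $j$ modulo $s$, and split
\begin{equation}\label{eq:code}
A_jc_j=\big(\underbrace{\chi_j}_{n_{k(j)}+J_j\ \text{check bits}},\ \underbrace{M_j}_{s\ \text{message bits}},\ \text{padding bits}\big).
\end{equation}
We call this the $j$th \emph{code} at $v$, and we set $u_v=(M_1,\dots,M_{s^t})$.

Once the matrices and offsets are fixed, the coordinates below $v$ are in linear bijection with the list consisting of $u_v$ and all check and padding bits at or below $v$. To \emph{encode} a string $u$ at $v$, set $u_v=u$, set these check bits to zero, and draw these padding bits uniformly. The result is uniform on a coset of a linear code that does not depend on $u$.

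\begin{lemma}[Readout]\label{lem:readout}
A network of size $d^{O(1)}$ and depth $O(\log d)$ recovers the string encoded at the root after any $\Delta^h$ or fewer coordinates have been changed.
\end{lemma}

\begin{proof}
Work up the tree. Replace each estimated $c_j$ by a nearest vector with zero check bits, and output its message. This is a lookup of constant size. Distinct vectors with zero check bits differ in more than $4\Delta$ places, so a node can be wrong only if more than $2\Delta$ of its children are wrong. The claim follows by induction on the height.
\end{proof}

\subsection{The information front}

Fix a channel with binary input and finite output. In this subsection $\vy$ is uniform on the whole cube, and $\vx$ is obtained by sending its coordinates independently through the channel. Let $\cO_v$ consist of the observations below $v$, together with all matrices, offsets and check bits at or below $v$. For $v$ at height $t$ define
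\begin{align*}
H_t(j)&=H\big(u_v(j)\mid\cO_v,u_v({<}j)\big),\\
U_t(j)&=\sum_{i\le j}H_t(i)=H\big(u_v({\le}j)\mid\cO_v\big),\\
K_t(j)&=\sum_{i>j}\big(1-H_t(i)\big)=\dfc\big(u_v({>}j)\mid\cO_v,u_v({\le}j)\big).
\end{align*}
Thus $U_t(j)$ is the uncertainty left in the first $j$ bits, and $K_t(j)$ is what is known about the others.

\begin{proposition}[The bits are released in order]\label{prop:front}
For every channel there are indices $j_0=1,j_1,\dots,j_{h-1}$, with $(j_t-1)s<j_{t+1}\le j_ts$, such that for all $b\ge1$ and $0\le t\le h-b$,
\begin{equation}\label{eq:front}
U_{t+b}\big((j_t-1)s^b\big)\le2^{-s^{b-1}},\qquad K_{t+b}\big(j_ts^b\big)\le2^{-s^{b-1}} .
\end{equation}
\end{proposition}

\begin{proof}
Consider a node $v$ at height $t+1$. Let $\cB$ consist of $\cO_{v_1},\dots,\cO_{v_m}$ and the matrices and offsets at $v$, so that $\cO_v=(\cB,\chi_1,\dots,\chi_{s^t})$. Put
\[
\err_t(j)=H(c_j\mid\cB,c_{<j},\chi_j),\qquad
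\leak_t(j)=\dfc(\chi_j,M_j\mid\cB,c_{<j}).
\]
The $m$ bits of $c_j$, paired with $o_l=(\cO_{v_l},u_{v_l}({<}j))$, are i.i.d.\ and have conditional entropy $H_t(j)$. For each value of $J_j$, Lemma~\ref{lem:kernel} therefore applies to both quantities, with $H=H_t(j)$ and $n_{k(j)}\le n\le n_{k(j)}+\eta m$.

\emph{Step 1: from children to parent.} The chain rule gives
\begin{align}
U_{t+1}(js)&\le H(c_{\le j}\mid\cB,\chi_{\le j})\le\sum_{i\le j}\err_t(i),\label{eq:chainU}\\
K_{t+1}(js)&\le\dfc(M_{>j}\mid\cB,c_{\le j},\chi_{>j})
\le\dfc(\chi_{>j},M_{>j}\mid\cB,c_{\le j})\le\sum_{i>j}\leak_t(i).\label{eq:chainK}
\end{align}
By Lemma~\ref{lem:kernel}(b) and the inequality $\sum_ia_i^\Delta\le(\sum_ia_i)^\Delta$ for $a_i\ge0$,
\begin{equation}\label{eq:amplify}
\begin{aligned}
U_t(j)\le s^{-2}&\implies\textstyle\sum_{i\le j}\err_t(i)\le U_t(j)^\Delta,\\
K_t(j)\le s^{-2}&\implies\textstyle\sum_{i>j}\leak_t(i)\le K_t(j)^\Delta .
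\end{aligned}
\end{equation}
We will construct $j_t$ inductively so that
\begin{equation}\label{eq:invariant}
\sum_{i<j_t}\err_t(i)\le s^{-2},\qquad\sum_{i>j_t}\leak_t(i)\le s^{-2}.
\end{equation}
For $t=0$ both sums are empty. Suppose that Eq.~\eqref{eq:invariant} holds for some $t\le h-2$, and write $j=j_t$.

\emph{Step 2: neighbouring bits of $M_j$ have nearly equal entropy.} For $1\le k\le s$, let $a$ be the $k$th bit of $M_j$ and let $P=(\cB,\chi_j,M_j({<}k))$. Compare
\[
G(k)=H(a\mid P,\chi_{<j},M_{<j},\chi_{>j}),\quad
G'(k)=H(a\mid P,c_{<j},\chi_{>j}),\quad
G''(k)=H(a\mid P,c_{<j}).
\]
The first of these is $H_{t+1}((j-1)s+k)$. By Eqs.~\eqref{eq:chainU}, \eqref{eq:chainK} and \eqref{eq:invariant},
\begin{align*}
0\le G(k)-G'(k)&\le H(c_{<j}\mid\cB,\chi_{<j})\le s^{-2},\\
0\le G''(k)-G'(k)&\le\dfc(\chi_{>j}\mid\cB,c_{\le j})\le s^{-2}.
\end{align*}
Hence $|G(k)-G''(k)|\le s^{-2}$. The offset is independent of the matrix and of the children, so
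\[
G''(k)=\frac1{16s}\sum_{J=1}^{16s}\varphi\big(n_{k(j)}+J+k\big),\qquad
\varphi(i)=H\big((A_jc_j)_i\mid(A_jc_j)_{<i},o,A_j\big)\in[0,1].
\]
Increasing $k$ by one replaces a single term of this sum. Therefore
\begin{equation}\label{eq:lipschitz}
|G(k+1)-G(k)|\le\frac1{16s}+\frac2{s^2}\le\frac1{4s}.
\end{equation}

\emph{Step 3: at most one of the next codes is undecided.} At the next height, the $k$th bit of $M_j$ enters the code with index $(j-1)s+k$, which has about $n_k$ check bits. The ratio $n_k/m$ decreases by $1/(2s)$ at each step in $k$. By Eq.~\eqref{eq:lipschitz}, the margin $g(k)=G(k)-n_k/m$ thus increases by at least $4\eta$ at each step.

Let $k^*$ be the first $k$ with $g(k)>-2\eta$, or $k^*=s$ if there is none. Then $g(k)\le-2\eta$ for $k<k^*$ and $g(k)\ge2\eta$ for $k>k^*$. By Lemma~\ref{lem:kernel}(a), the codes with $k<k^*$ have $\err_{t+1}\le s^{-4}$, and those with $k>k^*$ have $\leak_{t+1}\le s^{-4}$.

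For the remaining codes, Eqs.~\eqref{eq:chainU}, \eqref{eq:chainK} and \eqref{eq:invariant} give
\begin{equation}\label{eq:first}
U_{t+1}\big((j_t-1)s\big)\le s^{-2},\qquad K_{t+1}(j_ts)\le s^{-2}.
\end{equation}
By Eq.~\eqref{eq:amplify}, the errors of the codes with index at most $(j-1)s$ sum to at most $s^{-2\Delta}$. The same bound holds for the leaks of the codes with index above $js$. Since $s\cdot s^{-4}+s^{-2\Delta}\le s^{-2}$, Eq.~\eqref{eq:invariant} holds at $t+1$ with $j_{t+1}=(j-1)s+k^*$.

\emph{Step 4: amplification.} Equation~\eqref{eq:first} now holds for every $t\le h-1$. Applying Eqs.~\eqref{eq:chainU}--\eqref{eq:amplify} a further $b-1$ times bounds both quantities in Eq.~\eqref{eq:front} by $s^{-2\Delta^{b-1}}\le2^{-s^{b-1}}$.
\end{proof}

The random offsets are what make Step~2 work. Knowing one bit of a message makes the next bit easier to decode, so one decoded code could otherwise set off all the later ones. The offsets keep this effect smaller than the spacing of the rates.

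\section{The Denoiser as a Shallow Network}
\label{sec:denoiser}

Exact belief propagation on the tree would pass tables with $2^{s^t}$ entries. Proposition~\ref{prop:front} shows that only $O(\log d)$ bits at each node are undecided, so tables of polynomial size suffice. We first approximate the likelihood and then convert it into a denoiser.

\subsection{Truncated likelihoods}

Call a channel $q(x\mid y)$ \emph{symmetric} if its output alphabet has an involution $x\mapsto x^*$ with $q(x^*\mid-y)=q(x\mid y)$. Fix a finite symmetric channel and an integer $1\le b\le h$, and put
\[
B=s^b,\qquad\varepsilon=2^{-B/s}.
\]
At height $t\ge b$, the \emph{band} consists of the $B$ indices in $((j_{t-b}-1)B,\ j_{t-b}B]$. Earlier indices form the \emph{past} and later ones the \emph{future}. At height $t<b$ the band contains all indices. Since the $j_t$ are nested, a code whose index is in the children's past sends its message to the parent's past, and likewise for the future.

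Let $p_v(\vx\mid u)$ be the law of the observations below $v$ when $u$ is encoded at $v$. We omit the subscript at the root.

\begin{lemma}[Shallow likelihood]\label{lem:likelihood}
Suppose that $B=O(\log d)$ and that the channel has $d^{O(1)}$ outputs, whose probabilities have $O(\log d)$ binary digits. For each choice of matrices and offsets, a network of size $d^{O(1)}$ and depth $O(\log d)$ computes a string $\hat u(\vx)$ and a nonnegative table $T(\vx,\cdot)$ on $\F_2^B$ such that
\begin{equation}\label{eq:likelihood}
e:=\max_u\sum_{\vx}\big|p(\vx\mid u)-\one\{u_{\rm past}=\hat u(\vx)\}\,T(\vx,u_{\rm band})\big|
\end{equation}
satisfies $\E e\le7d^2\sqrt\varepsilon$. The expectation is over the matrices and offsets.
\end{lemma}

\begin{proof}
\emph{Construction.} At a leaf put $\hat p_v=p_v$. At any other node perform three operations.
\begin{enumerate}[label=(\arabic*)]
\item Let $p^{(1)}(\vx\mid u)=\E\prod_l\hat p_{v_l}(\vx_{v_l}\mid u_{v_l})$, where the children's strings are drawn by encoding $u$ at $v$.
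\item Let $p^{(2)}(\vx\mid u)$ be the average of $p^{(1)}$ over the future bits of $u$.
\item For each $\vx$, look for a value of the past that carries strictly more than half of $\sum_up^{(2)}(\vx\mid u)$. If there is one, keep the entries with this past and set the rest to zero. Otherwise set all entries to zero. Call the result $\hat p_v$.
\end{enumerate}
Each operation preserves nonnegativity and the bound $\sum_\vx\hat p_v(\vx\mid u)\le1$. With the exact $p_{v_l}$ as input, operation (1) gives the exact $p_v$.

\emph{Size and depth.} By induction, $\hat p_v$ is an indicator of one past value times a table on the band. To see this, note that the vectors $c_j$ in operation (1) are independent given $u$. If $j$ is in the children's past, their estimates prescribe $c_j$. This code then contributes a known power of two, times the indicator that the prescribed vector has zero checks and message $M_j$. If $j$ is in the children's future, the code contributes $1$. The $B$ remaining codes contribute a table on $sB$ bits, each entry being a sum of at most $2^{mB}=d^{O(1)}$ products of $m$ numbers.

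Operations (2) and (3) act on this table by sums, comparisons and selection. All numbers are dyadic rationals in $[0,1]$. Their number of digits obeys $N_{t+1}\le mN_t+ms^t+sB$, so it is polynomial in $d$ and the arithmetic is exact. Each height therefore costs polynomial size and constant depth.

\emph{Symmetry.} For a vector $z$ over $\F_2$ indexed by the leaves below $v$, let $\vx^z$ be obtained by applying the involution on the support of $z$. If $z$ has zero check bits and carries the string $u_z$ at $v$, then $p_v(\vx^z\mid u+u_z)=p_v(\vx\mid u)$. All three operations commute with these transformations, so the same identity holds for $\hat p_v$. Every string occurs as some $u_z$. Hence
\[
e_v=\sum_\vx|\hat p_v(\vx\mid u)-p_v(\vx\mid u)|
\]
does not depend on $u$.

For fixed matrices and offsets, encode a uniform $u$ at $v$ and define
\[
U_v=H(u_{\rm past}\mid\vx),\qquad K_v=\dfc(u_{\rm future}\mid\vx,u_{\rm past},u_{\rm band}).
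\]
Translating by a vector with prescribed check bits shows that these quantities are unchanged when the check bits are fixed to any other values. Their averages over the matrices and offsets are therefore the quantities in Proposition~\ref{prop:front}, and $\E U_v,\E K_v\le\varepsilon$.

\emph{Error.} For $v$ at height $t$ write $\|g\|=2^{-s^t}\sum_{u,\vx}|g(\vx\mid u)|$. Replacing the children one at a time gives $\|p^{(1)}-p_v\|\le\sum_le_{v_l}$. Averaging over the future is a contraction in this norm, and by Pinsker's inequality it moves $p_v$ by at most $\sqrt{2K_v}$. Thus
\[
\|p^{(2)}-p_v\|\le\sum_le_{v_l}+\sqrt{2K_v}.
\]
Let $u^\circ(\vx)$ be a most likely past under $p_v$. It is wrong with probability at most $U_v$.

At each $\vx$, operation (3) removes at most twice the mass that $p^{(2)}$ places on pasts other than $u^\circ(\vx)$. Indeed, if $u^\circ(\vx)$ has a strict majority, exactly that mass is removed. Otherwise that mass is at least half of the total. It follows that $\|\hat p_v-p^{(2)}\|\le2(\|p^{(2)}-p_v\|+U_v)$, and so
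\[
e_v\le3\sum_le_{v_l}+3\sqrt{2K_v}+2U_v .
\]
Taking expectations gives $\E e_v\le3m\,\E e_{v_1}+7\sqrt\varepsilon$. At the root this yields $\E e\le7(3m)^h\sqrt\varepsilon\le7d^2\sqrt\varepsilon$.
\end{proof}

\subsection{From likelihoods to the posterior mean}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=d^{-C-4}$ and $\Lambda=2(C+3)\ln d$.

\emph{Step 1: a finite list of channels.} For $\lambda\le\Lambda$, the density of $\mathcal N(\sqrt\lambda,1)$ is $1$-Lipschitz in its argument and in $\sqrt\lambda$. It has mass at most $\rho/4$ outside a symmetric interval of length $O(\sqrt{\log d})$. Round $\lambda$ to $O(\log d)$ digits, divide the interval into $d^{O(1)}$ equal dyadic cells, and round the cell masses to numbers with $O(\log d)$ digits that sum to one. This gives a density that is constant on cells and within $L^1$ distance $\rho$ of the true one. Use its mirror image for the input $-1$. The cell index is then the output of a finite symmetric channel.

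For masking and uniform corruption, round the noise probability. Altogether we obtain a list of $d^{O(1)}$ finite symmetric channels that approximates every noise level under consideration.

Enhance each listed channel so that, independently with probability $\beta=2^{-\lceil\log_2d\rceil}$, it also reveals its input. The enhanced channel is symmetric. No coordinate is revealed with probability at least $1/4$, and a given coordinate is the only one revealed with probability at least $1/(8d)$.

\emph{Step 2: fixing the code.} Choose the least $b$ for which $7d^2\sqrt\varepsilon$, multiplied by the length of the list, is at most $\rho$. Then $B=O(\log d)$. By Lemma~\ref{lem:likelihood}, some choice of matrices and offsets has $e\le\rho$ for all the enhanced channels at once. Fix this choice.

The bits at the root form $s^h/B$ consecutive groups of size $B$, and $s^h/B\ge r$ by Eq.~\eqref{eq:large}. Pad $w$ with zeros, repeat each of its bits $B$ times, and let $\mu_w$ be the law of the encoding of this string at the root. A point within distance $d^{1/2-\delta}$ of the support has at most $d^{1-2\delta}\le\Delta^h$ wrong signs. Lemma~\ref{lem:readout} therefore proves (i).

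\emph{Step 3: one call to the rule.} Fix a listed channel and let $\vx$ be its output. The band at the root for the enhanced channel is a single group, say the $j$th. Run the network of Lemma~\ref{lem:likelihood} on $\vx$ with nothing revealed. Read a string $\hat w(\vx)\in\{0,1\}^{j-1}$ from the first bit of each group of its past estimate. Equation~\eqref{eq:likelihood} shows that, under every $\mu_w$, we have $\hat w(\vx)\ne w_{<j}$ with probability at most $4\rho$.

In parallel, for each coordinate $l$ and each value of $y_l$, run the network on $\vx$ with only $y_l$ revealed. For $a\in\{0,1\}$, let $T_l(\vx,y_l,a)$ be its table entry at $(a,\dots,a)$. Replace this entry by zero if the past estimate of that run is not the repetition of $\hat w(\vx)$.

Let $p(\vx,y_l\mid w)$ be the joint law of $(\vx,y_l)$ under $\mu_w$. Restricting Eq.~\eqref{eq:likelihood} to the observations in which only coordinate $l$ is revealed gives
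\[
\sum_{\vx,y_l}\Big|p(\vx,y_l\mid w)-\frac{\one\{w_{<j}=\hat w(\vx)\}\,T_l(\vx,y_l,w_j)}{\beta(1-\beta)^{d-1}}\Big|
\le8d\rho+4\rho\le12d\rho ,
\]
where the term $4\rho$ accounts for the event $\hat w(\vx)\ne w_{<j}$.

Now average over $w\sim\nu_f$. The joint law of $(\vx,y_l)$ under $\mu_f$ is within $L^1$ distance $12d\rho$ of
\begin{equation}\label{eq:joint}
\frac{\nu_f\big(w_{<j}=\hat w(\vx)\big)}{\beta(1-\beta)^{d-1}}\;W_l(y_l),\qquad
W_l(y_l)=(1-\theta)\,T_l(\vx,y_l,0)+\theta\,T_l(\vx,y_l,1).
\end{equation}
Here $\theta=f(j,\hat w(\vx))$, with $\theta=0$ if $j>r$. The prefactor does not depend on $y_l$, so the denoiser need not compute it. It outputs
\begin{equation}\label{eq:denoiser}
\hat y_l=\frac{W_l(+1)-W_l(-1)}{W_l(+1)+W_l(-1)},
\end{equation}
rounded to accuracy $\rho$, and outputs zero if the denominator vanishes.

The network contains one copy of the likelihood computation for each listed channel. It selects the right copy from the noise level, and only then calls $f$. Its size is $d^{O(1)}$ and its depth is $O(\log d)$.

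\emph{Step 4: accuracy.} Returning from the listed channel to the true corruption adds at most $d\rho$ to the $L^1$ error. In the Gaussian case, this means spreading Eq.~\eqref{eq:joint} uniformly over each cell; outside the cells we set both it and the output to zero.

Let $Z(\vx)$ and $N(\vx)$ be the sum and the difference of the true joint density over $y_l=\pm1$. Define $\hat Z$ and $\hat N$ in the same way from the approximation. Before rounding, $\hat N=\hat y_l\hat Z$ and $|\hat y_l|\le1$, so
\[
Z\,|\bar y_l-\hat y_l|=|N-\hat y_lZ|\le|N-\hat N|+|Z-\hat Z| .
\]
Integrating and including the rounding gives $\E|\hat y_l-\bar y_l|\le27d\rho$. Hence $\E\|\hat\vy-\bar\vy\|^2\le54d^{-C-2}$.

For $\lambda>\Lambda$ the network outputs $\sign(\vx)$, and
\[
\E\|\sign(\vx)-\bar\vy_\lambda\|^2\le\E\|\sign(\vx)-\vy\|^2\le4d\,e^{-\lambda/2}.
\]
These two bounds prove Eq.~\eqref{eq:accuracy}. They also bound the excess by $(27\Lambda+4)d^{-C-2}\le d^{-C}$.
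\end{proof}

\section{Consequences for Distillation and Sampling}
\label{sec:consequences}

Theorem~\ref{thm:main} makes one denoiser evaluation as cheap as one step of a computation, while a sample contains the entire computation. We draw the consequences first for ordinary networks and then in an idealized model where no complexity assumption is needed.

\subsection{Distillation is as hard as parallelizing all computation}

A \emph{teacher} is a family of laws $\mu_\pi$ on $\{\pm1\}^d$, indexed by prompts $\pi$ of at most $d$ bits, together with a Gaussian denoiser of size $d^{O(1)}$ and depth $O(\log d)$. The denoiser receives the prompt and satisfies Eq.~\eqref{eq:accuracy} with $C=3$ for every prompt. A \emph{student} is any network that maps the prompt and uniformly random bits to a point of $\mathbb R^d$. We call the teacher \emph{distillable} if some student of polynomial size and polylogarithmic depth has total variation error $o(1)$, uniformly over prompts. Students with polylogarithmically many shallow steps are included.

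\begin{lemma}[A student performs the computation]\label{lem:student}
Let a deterministic prompted rule be computed by a network of size $d^{O(1)}$ and depth $D$, and let $w(\pi)$ be the string it generates. Suppose that a student of polynomial size and depth $D'$ lands within distance $d^{1/2-\delta}$ of the support of $\mu_{w(\pi)}$ with probability at least $p=d^{-O(1)}$, for every $\pi$. Then $w(\pi)$ is computed by a deterministic network of polynomial size and depth $D'+D+O(\log d)$.
\end{lemma}

\begin{proof}
Run $\lceil(d+1)/p\rceil$ independent copies of the student and apply the readout to each. For each resulting string $w$, check all the equations $w_j=f(\pi,j,w_{<j})$ in parallel. Only $w(\pi)$ passes, and the network outputs it if some copy produced it. For a given prompt this fails with probability at most $e^{-(d+1)}$. There are fewer than $2^{d+1}$ prompts, so one setting of the random bits works for all of them.
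\end{proof}

\begin{theorem}[Limits of distillation]\label{thm:distill}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every teacher is distillable if and only if $\PP\subseteq\NC$.
\item Suppose that $\PP\not\subseteq\NC$. For every $\delta$ and $C$ there is a teacher with excess loss at most $d^{-C}$ for which no student of polynomial size and polylogarithmic depth lands within distance $d^{1/2-\delta}$ of the support with inverse-polynomial probability on all prompts.
\item Every teacher without prompts is distillable if and only if every family of distributions sampled by polynomial-size circuits can be sampled, with total variation error $o(1)$, in polynomial size and polylogarithmic depth.
\end{enumerate}
\end{theorem}

\begin{proof}
Take polynomial-size Boolean circuits for the circuit value problem, which is $\PP$-complete \cite{Ladner}. Choose $d$ polynomially large, so that $r$ exceeds the size of the circuit. Let the prompt be its input, and let $w$ list its gate values in topological order, padded with zeros. The next-bit rule evaluates one gate from earlier values, so it has constant depth. Theorem~\ref{thm:main} turns it into a teacher. By Lemma~\ref{lem:student}, a student as in (b) would put the circuit value problem in $\NC$. This proves (b) and the forward direction of (a).

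For the forward direction of (c), let $w$ list the random input bits of the sampling circuit and then its gate values. The rule returns $1/2$ on the first bits and evaluates one gate afterwards. Composing a student for this teacher with the readout gives a shallow sampler.

Conversely, every teacher can be sampled with error $o(1)$ by a polynomial-size circuit that runs a standard diffusion sampler (Appendix~\ref{app:sampler}). This proves the other direction of (c). If $\PP\subseteq\NC$, shallow circuits for the circuit value problem evaluate this sampler in polylogarithmic depth, which proves the other direction of (a).
\end{proof}

The same lemma gives the size of the gap.

\begin{corollary}[The depth of a student]\label{cor:depth}
Let $F:\{0,1\}^\kappa\to\{0,1\}^\kappa$ have a network of size $d^{O(1)}$ and depth $D$, and let $L=\lfloor r/\kappa\rfloor$. There is a prompted law with a denoiser of polynomial size, depth $D+O(\log d)$ and excess loss at most $d^{-C}$, with the following property. Every polynomial-size student of depth $D'$ and total variation error at most $1/2$ gives a polynomial-size network of depth $D'+D+O(\log d)$ for the $L$-fold iterate $F^L$.
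\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:student} to $w(\pi)=(F(\pi),F^2(\pi),\dots,F^L(\pi))$, padded with zeros.
\end{proof}

Verifiable delay functions rest on the assumption that iterating certain functions cannot be substantially parallelized \cite{VDF}. Suppose accordingly that $F^L$ needs depth $\Omega(LD)$ at polynomial size, with $\kappa\le d^\delta$ and $D\ge\log d$. Then every student is $\Omega(d^{1/2-2\delta})$ times deeper than the denoiser.

\subsection{An unconditional bound after unlimited training}

We can remove both the assumption and the prompt by idealizing $F$. Let $\kappa=\lceil\log_2d\rceil^2$ and $L=\lfloor r/\kappa\rfloor-1$. Let $F$ be a uniformly random permutation of $\{0,1\}^\kappa$, available as a gate in the forward direction. Let $\mu_F$ be the law given by Theorem~\ref{thm:main} for the chain $(z_0,\dots,z_L)$, where $z_0$ is uniform and $z_i=F(z_{i-1})$. Its denoiser is a shallow network with one $F$ gate.

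We model training as an arbitrary computation that reads all of $F$ and writes $S$ bits of parameters. The trained student may use unlimited computation. It may also call $F$, and hence the denoiser, in parallel rounds.

\begin{theorem}[Training does not remove the depth]\label{thm:ideal}
Let $1\le S,Q\le d^{O(1)}$. For each $\alpha\in\{0,1\}^S$, fix a randomized algorithm that makes at most $Q$ calls to $F$ in fewer than $L$ rounds. With probability $1-o(1)$ over $F$, every one of these algorithms has total variation distance greater than $1/2$ from $\mu_F$.
\end{theorem}

\begin{proof}
Fix $\alpha$. Run $S$ independent copies in parallel and read a candidate chain from each output. In one further round, call $F$ on every point of these chains. This experiment uses at most $L$ rounds and at most $N=S(Q+L+1)$ calls.

Suppose that, for a given $F$, the error of $\alpha$ is at most $1/2$. Each point of a true chain is uniform. Hence each copy, conditionally on the earlier ones, produces a valid chain disjoint from theirs with probability at least $1/2-S(L+1)^22^{-\kappa}\ge1/3$. The experiment thus finds $S$ disjoint valid chains with probability at least $3^{-S}$.

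Call a point $z$ \emph{lucky} if $F(z)$ is queried no later than the round in which $z$ is first queried. A valid chain has $L+1$ terms and there are only $L$ rounds, so it contains a lucky point. Reveal the values of $F$ as they are queried. Each new query is lucky with conditional probability at most $N/(2^\kappa-N)\le2N2^{-\kappa}$. Over a random $F$, there are therefore at least $S$ lucky points with probability at most $(2N^22^{-\kappa})^S$.

It follows that $\alpha$ has error at most $1/2$ for at most a fraction $(6N^22^{-\kappa})^S$ of permutations. A union bound over $\alpha$ gives $(12N^22^{-\kappa})^S=o(1)$.
\end{proof}

\subsection{Why the exponent is one half}

We use the following result \cite[Theorem~1.1]{CCC}, stated in our normalization. Suppose that $\E\|\vy\|^2\le d$. Let $\tau,\epsilon\in(0,1)$ and $\gamma\in(0,1]$, and put
\[
\epsilon_{\rm sc}^2=\sup_{\lambda\le1/\tau}\lambda\,\E\|\hat\vy_\lambda-\bar\vy_\lambda\|^2,\qquad
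\ell=C^*\log\frac{2d}{\gamma\tau\epsilon},
\]
where $C^*$ is an absolute constant. Then a sampler with at most $(\sqrt d+\gamma d)\ell^6$ denoiser evaluations is within total variation distance $\epsilon+\ell^3\epsilon_{\rm sc}/\sqrt\gamma$ of $\mu*\mathcal N(0,\tau\mathbf I)$.

\begin{proposition}[Optimality]\label{prop:optimal}
Suppose that laws $\mu_w$ on $\{\pm1\}^d$, indexed by $w\in\{0,1\}^r$, have disjoint supports and a denoiser as in Theorem~\ref{thm:main}(ii), of any size and depth. Then $r=O(\sqrt d\log^6d)$.
\end{proposition}

\begin{proof}
Let $w$ be uniform and use the rule $f(j,\cdot)=w_j$. Take $\gamma=d^{-1/2}$, $\tau=d^{-2}$ and $\epsilon=1/10$, so that $\epsilon_{\rm sc}^2\le1/d$. For large $d$, the signs of the sampler's output determine $w$ with probability at least $1/2$. The sampler makes $N=O(\sqrt d\log^6d)$ evaluations, and each reads one bit of $w$. For a fixed random seed it thus has at most $2^N$ possible outputs, which gives $r\le N+1$.
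\end{proof}

The same sampler, followed by taking signs, succeeds in the setting of Theorem~\ref{thm:ideal} with $O(\sqrt d\log^6d)$ calls and no training. The exponent there is also optimal.

\subsection{What the geometry cannot see}

Every $\mu_w$ is the image of $\mu_0$ under a change of signs, which is an isometry that commutes with the corruption. The laws in Theorem~\ref{thm:distill}(b) therefore have the same floor and the same information spectrum $\lambda\,\mathrm{MMSE}(\lambda)$ as $\mu_0$. Their Fisher--Rao metrics and higher posterior cumulants also agree with those of $\mu_0$ up to this isometry.

Yet the teacher that returns $\mu_0$ on every prompt has an exact student of constant depth, because a uniform codeword is a vector of parities of random bits. Unless $\PP\subseteq\NC$, no isometry invariant of the latent geometry studied in \cite{RZ}, evaluated prompt by prompt, can decide whether a model is distillable.

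\section{Discussion}
\label{sec:discussion}

The floor measures how much information the corruption releases. The results above depend on the order in which it is released. A denoiser only needs to understand the information arriving at its own noise level, whereas a generator must produce all of it.

\subsection{Scope and relation to prior work}

The closest lower bounds are those of Xun and Price \cite{XP} and of Kou and Wang \cite{KW}. The idea of placing codes with increasing rates along the noise axis comes from parallel search and sampling \cite{KUW,AGR}, and \cite{KW} brought it to diffusion. Separate blocks give the exponent $1/3$ in those works. Kou and Wang also prove a linear bound for boxes with exponentially large condition number, a regime that does not arise on the cube. Anari et al.\ \cite{Auto} give a parallel sampler with $\widetilde O(\sqrt d)$ rounds. All of these results concern an oracle. Theorem~\ref{thm:main} supplies a small and shallow denoiser, and this is what allows conclusions about students that know the teacher's weights.

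Liu \cite{Liu} and Liu et al.\ \cite{Serial} argue that a constant-depth network computing a true score gains no computational power from iteration. Liu also shows that a network unconstrained by any score can simulate a Turing machine. The first argument relies on convergence in a bounded number of steps. Our denoiser has logarithmic depth and a small error, and our dimension grows, so there is no formal conflict. In this regime, however, a model near the floor can perform every polynomial-time computation. Jiang, Haghtalab and Chen \cite{JHC} simulate circuits with diffusion language models whose predictor and unmasking order are designed together. Our denoiser must instead match the posterior under the standard random corruption at every noise level.

The coding tools are classical. Hiding a message in a coset is due to Wyner \cite{Wyner}, and layered decoding with layered secrecy has been studied for broadcast channels \cite{Zou}. The recursion and the amplification in Eq.~\eqref{eq:amplify} follow polar coding \cite{Arikan,KSU}, which was applied to secrecy in \cite{MV}. Large random kernels are known to give windows of nearly square-root width \cite{FHMV,GRY,WD}. Our additions are to recurse only on the unpolarized positions, to stagger their rates, and to use random offsets so that they are released in a fixed order. The lucky-point argument in Theorem~\ref{thm:ideal} is the usual analysis of hash chains \cite{MMV}, and removing advice by running many copies is a known technique \cite{CGLQ}.

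\subsection{Masked and uniform diffusion}

The code in Section~\ref{sec:code} is designed without reference to the channel, which affects only the position of the front. Theorem~\ref{thm:distill}(b), Corollary~\ref{cor:depth} and Theorem~\ref{thm:ideal} therefore hold for masked and uniform diffusion with the same data, when accuracy is measured by Eq.~\eqref{eq:accuracy}.

The bound also transfers to cross-entropy. Multiply the prediction by $1-\zeta$, where $\zeta=d^{-C/2}$. Bounding relative entropy by $\chi^2$ shows that coordinate $l$ contributes at most $2(\hat y_l-\bar y_l)^2/\zeta+2\zeta$ nats. The excess cross-entropy at each noise level is thus at most $4d^{1-C/2}$.

\subsection{Limitations}

The results concern the worst case and do not say that natural data resist distillation. The constants and the degree of the polynomial size bound are very large, and we do not claim that gradient descent finds these denoisers. The networks are non-uniform, since they contain a fixed random code and a table of front positions. Outside the idealized model, the impossibility of distillation depends on $\PP\not\subseteq\NC$. Theorem~\ref{thm:distill}(a) shows that this assumption is necessary.

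Our denoisers are accurate on average, as the training loss requires, but not at every input. For these laws that cannot be avoided. At $\lambda=1$ and $x_l=d\,2^l$, the exact posterior concentrates on one point of the support, so evaluating it there already yields the whole computation. We leave open whether other laws give a similar separation with exact scores, and whether the depth $O(\log d)$ can be reduced to a constant for Gaussian corruption.

\subsection{Concluding remarks}

A $d$-dimensional diffusion model near its loss floor can turn one step of computation per evaluation into $d^{1/2-\delta}$ sequential steps, and the exponent $1/2$ cannot be exceeded. Unless all efficient computation can be parallelized, there is no universal method of distillation into shallow generators. A guarantee for such a method must use properties of the data beyond the existence of an accurate, shallow denoiser.

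\appendix

\section{Proof of the Coding Lemma}
\label{app:kernel}

\subsection{Admissible matrices}

Let $A$ be uniform among invertible matrices. For $z\ne0$, both $Az$ and $z^\top A$ are uniform among nonzero vectors. In particular,
\begin{equation}\label{eq:universal}
\mathbb P(A^{[n]}z=0)\le2^{-n}.
\end{equation}
For large $m$ we have $4\Delta\le m/200$, and at most $2^{m/20}$ vectors have weight at most $m/200$. The probability that $A$ is not admissible is thus at most
\[
2^{m/20}\Big(2^{-m/8}+\frac{2^{7m/8}}{2^m-1}\Big)\le\frac12 .
\]
The quantities $\err$ and $\leak$ are averages over $A$ of nonnegative numbers. Restricting to admissible matrices therefore at most doubles them.

\subsection{Proof of Lemma~\ref{lem:kernel}(a)}

We use the standard universal-hashing estimate, as in \cite{Hayashi}. Take $A$ uniform among invertible matrices, and put
\[
\iota=-\log_2\mathbb P(c\mid o),\qquad
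\Pi=\sum_{z:\,A^{[n]}z=0}\mathbb P(c+z\mid o).
\]
Then $\err=\E\log_2(2^\iota\Pi)$ and $\leak=\E\log_2(2^n\Pi)$. Equation~\eqref{eq:universal} gives $\E[\Pi\mid c,o]\le2^{-\iota}+2^{-n}$. By Jensen's inequality,
\[
\err\le\E\log_2(1+2^{\iota-n}),\qquad\leak\le\E\log_2(1+2^{n-\iota}).
\]

The variable $\iota$ is a sum of $m$ i.i.d.\ terms $\iota_l\ge0$ with $\E\iota_l=H\le1$ and $\E2^{\iota_l}\le2$. The second derivative of $\xi\mapsto\log_2\E2^{\xi\iota_l}$ is therefore bounded by an absolute constant on $|\xi|\le1/2$. So there is an absolute $C_0\ge1$ with $\E2^{\xi(\iota-mH)}\le2^{C_0\xi^2m}$ on this interval. We also have
\begin{equation}\label{eq:log}
\log_2(1+x)\le\frac2\xi\,x^\xi\qquad(x\ge0,\ 0<\xi\le1).
\end{equation}
Take $\xi=\eta/(2C_0)$. Under either hypothesis of (a), the relevant quantity is at most
\[
\frac2\xi\,2^{-\xi\eta m+C_0\xi^2m}=\frac{4C_0}\eta\,2^{-\eta^2m/(4C_0)}.
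\]
Since $\eta^2m\ge(\log_2s)^2/32$, twice this bound is at most $s^{-4}$ for large $s$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}(b)}

Fix an admissible $A$, and write $|z|$ for Hamming weight. Let $Z=\E\,2\sqrt{\mathbb P(0\mid o_1)\mathbb P(1\mid o_1)}$. The binary entropy of $p$ is at least $4p(1-p)$, so $Z^2\le H$. Equation~\eqref{eq:log} with $\xi=1/2$, together with the subadditivity of the square root, gives
\[
\err\le4\sum_{\substack{z\ne0\\A^{[n]}z=0}}\E\sqrt{\frac{\mathbb P(c+z\mid o)}{\mathbb P(c\mid o)}}
=4\sum_{\substack{z\ne0\\A^{[n]}z=0}}Z^{|z|}\le4\cdot2^mH^{2\Delta}.
\]

For the leak, let $g_l=\E[(-1)^{c_l}\mid o_l]$. Pinsker's inequality gives $\E g_l^2\le2(1-H)$. Given $o$, the nontrivial Fourier coefficients of the law of $A^{[n]}c$ are the products $\prod_{l:z_l=1}g_l$, where $z$ ranges over the nonzero vectors in the row space of $A^{[n]}$. Bounding relative entropy by $\chi^2$ and using Parseval's identity,
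\[
\leak\le2\sum_z(\E g_1^2)^{|z|}\le2\cdot2^m\big(2(1-H)\big)^{4\Delta}.
\]

Write $x$ for $H$ in the first case and for $1-H$ in the second, so that $x\le s^{-2}$. Since $m\le1000\Delta$, both bounds are at most $(2^{1004}x)^\Delta x^\Delta$. This is at most $x^\Delta$ for large $s$. \qed

\section{A Polynomial-Size Sampler for Every Teacher}
\label{app:sampler}

This appendix gives the standard discretization argument (see, for example, \cite{Benton}) in the form needed for Theorem~\ref{thm:distill}. Let $X_\lambda=\lambda\vy+W_\lambda$, where $W$ is a Brownian motion. In its own filtration, $X$ is a diffusion with unit noise and drift $\bar\vy_\lambda(X_\lambda/\sqrt\lambda)$, and this drift is a martingale.

Take steps of length $\tau=d^{-2}$ up to $\Lambda=\lceil6\ln d\rceil$. Use zero drift on the first step, and the frozen drift $\hat\vy_{k\tau}(X_{k\tau}/\sqrt{k\tau})$ on step $k\ge1$. For $\lambda\in[k\tau,(k+1)\tau]$, orthogonality shows that the mean squared drift error under the true process is
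\[
\E\|\hat\vy_{k\tau}-\bar\vy_{k\tau}\|^2+\mathrm{MMSE}(k\tau)-\mathrm{MMSE}(\lambda).
\]
The function $\mathrm{MMSE}$ is nonincreasing and at most $d$. Girsanov's theorem therefore bounds the relative entropy of the true path law with respect to the discretized one by
\[
\tfrac12\big(\Lambda d^{-3}+2\tau d\big)=o(1).
\]
Moreover $\sign(X_\Lambda)=\vy$ except with probability $de^{-\Lambda/2}=o(1)$. The signs of the last iterate are thus within total variation distance $o(1)$ of the data law.

It remains to use finite precision. The denoiser reads polynomially many digits of its input, and each coordinate of each iterate has conditional density at most $d$. With probability $1-o(1)$, all iterates therefore stay at distance at least $2^{-d^{O(1)}}$ from the boundaries at which these digits or the final signs change. Replacing the Gaussian increments by approximations with sufficiently many digits, generated from polynomially many random bits, then leaves the output unchanged with probability $1-o(1)$. The resulting sampler is a circuit of polynomial size, and all bounds are uniform over prompts.

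\end{document}
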